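# Sharp Residual Tolerances for Finite-Time Identification in the Sparse Primal–Dual Resolvent Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the dual equation of the LASSO primal–dual resolvent iteration must be solved for a coefficient to vanish permanently. Soft thresholding is assumed exact, and the step size and penalty parameters are fixed. Saoud's certificates require summable dual residuals. We show that a constant tolerance suffices, and we determine the largest one in the worst case. Over all designs whose response obeys a fixed norm bound, the critical normalized tolerance for coordinates with normalized dual margin $\eta$ is
$$\frac{\eta}{\sqrt{\tfrac12\log(1/\eta)}+1+o(1)}\qquad(\eta\downarrow0).$$
The sufficiency proof also gives a computable deadline without rank assumptions. The matching examples have a unique, strictly complementary solution, yet a run started there reactivates a zero coefficient infinitely often. For designs with $p$ columns and unrestricted data, the critical tolerance has order $\eta/\sqrt p$. Three rows already force this order.

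**AMS classification.** Primary 90C25; Secondary 47H05, 65K05, 90C31.

## 1. Introduction

The LASSO selects features by minimizing
$$P(x)=\lambda\|x\|_1+\frac1{2\gamma}\|Bx-b\|^2,$$
where $B\in\mathbb R^{m\times p}$, $b\in\mathbb R^m$, and $\lambda,\gamma>0$. All minimizers $x_*$ share the scaled residual $y_*=(Bx_*-b)/\gamma$. The *normalized margin* of column $B_i$ is
$$\eta_i=\frac{\lambda-|B_i^\top y_*|}{\|B_i\|},$$
with $\eta_i=\infty$ for a zero column. If $\eta_i>0$, coefficient $i$ vanishes at every minimizer.

Saoud [10] gives deadlines after which such a coefficient also vanishes along the resolvent iteration of the associated saddle operator. Each step of that iteration requires an inner solve. For a step size $s>0$, the computed states $Z^k=(x^k,y^k)$ satisfy
$$x^k=\operatorname{soft}_{s\lambda}(x^{k-1}-sB^\top y^k),\qquad (1+s\gamma)y^k=y^{k-1}+s(Bx^k-b)+\omega^k. \tag{1.1}$$
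Here $\operatorname{soft}_\tau(w)_i=\operatorname{sign}(w_i)(|w_i|-\tau)_+$, and $\omega^k$ is the residual left by the inner solver. We call (1.1) an *$\varepsilon$-run* if $\|\omega^k\|\le s\gamma\varepsilon$ for all $k$. A run *identifies* $i$ if $x_i^k=0$ for all large $k$.

The inexact certificates in [10, Theorem 4.7 and Corollary 5.4] enlarge a dual enclosure by a bound on $\sum_k\|\omega^k\|$. A constant stopping tolerance supplies no such bound. As noted there, this prevents the certificates from covering that paper's own experiments.

We determine how far the summability requirement can be relaxed to a constant tolerance. Theorem 3.2 gives a certificate for every $\varepsilon$-run in which the residuals enlarge the enclosure by $\varepsilon\,\Gamma(R/\varepsilon)$. Here $R$ is a computable radius and
$$\Gamma(t)=1+\sqrt{\tfrac72+\tfrac12\log_+t},\qquad \log_+t=\max\{\log t,0\}. \tag{1.2}$$
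For example, $\Gamma(t)<6$ when $t\le10^{18}$. No singular value of $B$ appears.

Both the coefficient of the logarithm and the additive term $1$ are optimal. Fix $\lambda,\gamma,s,\beta>0$. The largest tolerance that guarantees identification at margin $\eta$, over all data with $\|b\|\le\beta$, satisfies
$$\frac\eta\varepsilon=\sqrt{\tfrac12\log(1/\eta)}+1+o(1)\qquad(\eta\downarrow0)$$
(Theorem 5.3). If instead $p\ge2$ and $m\ge3$ are fixed and the data are unrestricted, this ratio lies between $\frac25\sqrt{p-1}$ and $4\sqrt{p+2}$ (Theorem 5.4). In particular, the rank of the design does not bound it.

Summable errors are the classical hypothesis for the proximal point method [9]. Nutini, Schmidt, and Hare [8] and Díaz et al. [5] bound identification times for exact iterations. Dai and Robinson [4] prove support identification for inexact proximal gradient methods whose tolerances tend to zero.

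Persistent errors can be absorbed when the dynamics contract. Cherukuri et al. [3] prove input-to-state stability of saddle dynamics under strong convexity assumptions. For a fixed LASSO instance, a polyhedral error bound gives linear convergence [6]. The resulting constants depend on a curvature or error-bound modulus, whereas our bounds are uniform over the design.

Several ingredients come from earlier work. Zamani and Glineur [11] compare the iterate with a moving reference point to obtain the exact logarithmic last-iterate loss of the subgradient method. We use their device and add a dual term that accounts for the lag between $y^k$ and the regression residual. Beretta et al. [2] show that the dimension can replace this logarithm for the subgradient method, and their result suggested Theorem 4.1. The bounds in [2, 11] involve subgradient norms, which do not shrink with $\varepsilon$, and they concern a different iteration. The gap radius in our certificate is that of Gap Safe screening [7]. Our first lower bound excites many separated time scales, a mechanism familiar from the failure of maximal regularity in the supremum norm [1].

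Section 2 collects preliminary estimates. Section 3 proves the fixed-tolerance certificate, and Section 4 proves the dimension bound. Section 5 constructs the worst-case instances and determines the critical tolerances. Section 6 discusses scope.

## 2. Problem setting and preliminaries

Replacing $(B,b,\lambda,\gamma,s)$ by $(B/\gamma,b/\gamma,\lambda/\gamma,1,s\gamma)$ preserves the $\varepsilon$-runs, the optimal pairs, and the normalized margins. **From now on $\gamma=1$.** We write $\omega^k=se^k$, so that $\|e^k\|\le\varepsilon$, and take $\varepsilon>0$. Unmarked norms are Euclidean.

Put $g=\lambda\|\cdot\|_1$, $Y(x)=Bx-b$, $P_*=\min P$, and
$$\mathcal L(x,y)=g(x)+\langle y,Y(x)\rangle-\tfrac12\|y\|^2=P(x)-\tfrac12\|y-Y(x)\|^2. \tag{2.1}$$
A pair $Z_*=(x_*,y_*)$ is an *equilibrium* if $y_*=Y(x_*)$ and $-B^\top y_*\in\partial g(x_*)$. The equilibria are exactly the optimal pairs.

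The dual objective is $D(z)=-\langle b,z\rangle-\|z\|^2/2$ on $\mathcal D=\{z:\|B^\top z\|_\infty\le\lambda\}$, and $D(y_*)=P_*$. For $z\in\mathcal D$ we have $\mathcal L(w,z)\ge D(z)$, that is,
$$P(w)-D(z)\ge\tfrac12\|Y(w)-z\|^2\qquad(w\in\mathbb R^p). \tag{2.2}$$

We use the following standard facts [9], [10, Section 4]. Equation (1.1) is equivalent to $Z^k=J(Z^{k-1}+(0,\omega^k))$, where the resolvent $J$ is everywhere defined, single-valued, and nonexpansive. When all residuals vanish, $Z^k$ converges to an equilibrium.

The thresholding equation says that $(x^{k-1}-x^k)/s\in\partial_x\mathcal L(x^k,y^k)$. Hence
$$\langle x^k-x^{k-1},x^k-w\rangle\le s\,[\mathcal L(w,y^k)-\mathcal L(x^k,y^k)]\qquad(w\in\mathbb R^p). \tag{2.3}$$
It also gives
$$|x_i^k|\le\big(|x_i^{k-1}|-s(\lambda-|B_i^\top y^k|)\big)_+. \tag{2.4}$$
Thus a run identifies $i$ whenever $\limsup_k\|y^k-y_*\|<\eta_i$.

**Definition 2.1 (Critical tolerance).** Fix $\lambda,s>0$ and a class $\mathcal C$ of data $(B,b)$. For $\eta>0$, let $\varepsilon_{\mathcal C}(\eta)$ be the supremum of those $\varepsilon$ for which every $\varepsilon$-run of every instance in $\mathcal C$ identifies every $i$ with $\eta_i\ge\eta$.

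The first lemma adapts the radial estimate of [10, Theorem 5.1], with center zero.

**Lemma 2.2 (Bounded runs).** *Put $R_0=(\|b\|+\varepsilon+\lambda)^2/(4\lambda)$. Every $\varepsilon$-run satisfies $\|Z^k\|\le\max\{\|Z^0\|,R_0\}$ for all $k$, and $\|Z^k\|\le2R_0$ for all large $k$. Every equilibrium satisfies $\|Z_*\|\le R_0$.*

*Proof.* We have $\langle\xi,x\rangle=g(x)$ for $\xi\in\partial g(x)$. Pairing the update with $Z^k$ therefore gives
$$\tfrac12\|Z^k\|^2-\tfrac12\|Z^{k-1}\|^2\le-s\big[g(x^k)+\|y^k\|^2+\langle y^k,b-e^k\rangle\big]\le-s\lambda(\|Z^k\|-R_0).$$
The last step uses $g(x)\ge\lambda\|x\|$ and $t^2-(\|b\|+\varepsilon)t\ge\lambda t-\lambda R_0$. Hence no step leaves a centered ball of radius at least $R_0$. Each step that ends outside the ball of radius $2R_0$ lowers $\|Z^k\|^2$ by at least $2s\lambda R_0$. For the last assertion, apply the inequality to a constant run. ∎

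**Lemma 2.3 (Moving reference point).** *Let $(x,y)\mapsto(x^+,y^+)$ be a step with residual $se$. For $w\in\mathbb R^p$ and $a\ge0$, put*
$$\nu=1+a+s,\qquad w^+=\frac{(1+a)w+sx^+}{\nu},\qquad X=x-w,\qquad X^+=x^+-w^+,$$
$$d=y-Y(w),\qquad \tilde d=y^+-Y(w),\qquad d^+=y^+-Y(w^+).$$
*Then*
$$\nu\mathcal L(w^+,y^+)\le(1+a)\mathcal L(w,y^+)+s\mathcal L(x^+,y^+), \tag{2.5}$$
$$\frac{\nu\|X^+\|^2}{(1+a)^2}-\frac{\langle X,X^+\rangle}{1+a}\le\frac s\nu\big[\mathcal L(w,y^+)-\mathcal L(x^+,y^+)\big], \tag{2.6}$$
$$\nu d^+=a\tilde d+d+se. \tag{2.7}$$

*Proof.* Convexity of $\mathcal L(\cdot,y^+)$ gives (2.5). For (2.6), substitute $x^+-w=\nu X^+/(1+a)$ and $x^+-x=(x^+-w)-X$ in (2.3). For (2.7), combine $\nu Y(w^+)=(1+a)Y(w)+sY(x^+)$ with $sY(x^+)=(1+s)y^+-y-se$. ∎

## 3. Lyapunov analysis and a fixed-tolerance certificate

For $\theta>0$, define
$$V_\theta(x,y)=\min_{w\in\mathbb R^p}\left\{P(w)+\frac{\|x-w\|^2}{2(1+\theta)}+\frac{\|y-Y(w)\|^2}{2\theta}\right\}.$$
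By (2.2) and the Cauchy–Schwarz inequality,
$$\|y-z\|^2\le2(1+\theta)\,[V_\theta(x,y)-D(z)]\qquad(z\in\mathcal D). \tag{3.1}$$
We let $\theta$ grow as we move backward along a run. Older residuals then receive smaller weights.

**Lemma 3.1 (One-step estimate).** *Let $\theta>0$ and $\theta'=\theta+s\min\{\theta,2\}$. Every $\varepsilon$-run satisfies*
$$V_\theta(Z^k)\le V_{\theta'}(Z^{k-1})+\tfrac12\varepsilon^2c(\theta),$$
*where*
$$c(\theta)=\begin{cases}1/\theta-1/\theta',&(1+s)\theta\le2,\\ 1/\theta-1/\theta'+1,&\theta<2<(1+s)\theta,\\ \min\{3/2,\ s/(2\theta-2)\},&\theta\ge2.\end{cases}$$

*Proof.* *Step 1: a general weight.* Apply Lemma 2.3 to the step $Z^{k-1}\mapsto Z^k$, with $w$ attaining $V_{\theta'}(Z^{k-1})$. Put
$$\alpha=2\nu-\frac{(1+a)^2}{1+\theta},\qquad\phi=\frac{\nu^2\theta}{1+\theta}-a^2.$$
Suppose that $a$ is chosen with $\alpha\ge1+\theta'$ and $\phi>\theta'$. Young's inequality gives
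$$\frac{\langle X,X^+\rangle}{1+a}\le\frac{\|X\|^2}{2\alpha}+\frac{\alpha\|X^+\|^2}{2(1+a)^2}.$$
Divide (2.5) by $\nu$, add (2.6), and use (2.1). We obtain
$$P(w^+)-\tfrac12\|d^+\|^2+\frac{\|X^+\|^2}{2(1+\theta)}\le P(w)-\tfrac12\|\tilde d\|^2+\frac{\|X\|^2}{2(1+\theta')}.$$
Next apply Cauchy–Schwarz to (2.7) with weights $a^2$, $\theta'$, and $\phi-\theta'$. These sum to $\nu^2\theta/(1+\theta)$, so
$$\frac{1+\theta}{2\theta}\|d^+\|^2\le\tfrac12\|\tilde d\|^2+\frac{\|d\|^2}{2\theta'}+\frac{s^2\varepsilon^2}{2(\phi-\theta')}.$$
Adding the last two inequalities proves the estimate with $s^2/(\phi-\theta')$ in place of $c(\theta)$.

*Step 2: choice of the weight.* In the first case, take $a=(1+s)\theta=\theta'$. Then $\phi=(1+s)^2\theta$ and
$$\alpha-1-\theta'=s\Big(2-\theta-\frac{s\theta^2}{1+\theta}\Big)\ge0,\qquad\frac{s^2}{\phi-\theta'}=\frac{s}{(1+s)\theta}=\frac1\theta-\frac1{\theta'}.$$
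In the other cases, take $a=\theta$. Then $\alpha=1+\theta+2s\ge1+\theta'$ and $\phi=(1+2s)\theta+s^2\theta/(1+\theta)>\theta'$. In the second case,
$$\frac{s^2}{\phi-\theta'}=\frac{s(1+\theta)}{\theta(1+\theta+s)}\le\frac{s}{(1+s)\theta}+1.$$
In the third case, $\phi-\theta'\ge2s(\theta-1)+2s^2/3$. ∎

**Theorem 3.2 (Fixed-tolerance certificate).** *Consider an $\varepsilon$-run from an observed state $Z^0$, and choose $z\in\mathcal D$. Put*
$$r=\sqrt{2(P(x^0)-D(z))},\qquad d_0=\|y^0-Y(x^0)\|,\qquad R=R_0+\max\{\|Z^0\|,R_0\}.$$
*With $\Gamma$ as in (1.2),*
$$\|y^k-z\|\le\varrho:=r+d_0+\varepsilon\,\Gamma(R/\varepsilon)\qquad(k\ge0). \tag{3.2}$$
*If $m_i:=\lambda-|B_i^\top z|-\|B_i\|\varrho>0$, then $x_i^k=0$ for every $k\ge|x_i^0|/(sm_i)$. Moreover,*
$$\limsup_{k\to\infty}\|y^k-y_*\|\le\varepsilon\,\Gamma(3R_0/\varepsilon). \tag{3.3}$$

*Proof.* *Step 1: summing the weights.* Fix $\theta>0$. Set $\theta_0=\theta$ and $\theta_{j+1}=\theta_j+s\min\{\theta_j,2\}$. Let $n\ge0$ be the first index with $\theta_n\ge R^2/\varepsilon^2$.

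The second case of Lemma 3.1 occurs at most once along this sequence. The first two cases therefore contribute at most $1/\theta+1$ to $\sum_{j<n}c(\theta_j)$. The first index in the third case contributes at most $3/2$. Each later index satisfies
$$c(\theta_j)\le\frac{\theta_j-\theta_{j-1}}{4(\theta_j-1)}\le\frac14\log\frac{\theta_j-1}{\theta_{j-1}-1}.$$
Since $\theta_j<R^2/\varepsilon^2$ for $j<n$,
$$\sum_{j<n}c(\theta_j)\le\frac1\theta+\frac52+\frac12\log_+\frac R\varepsilon.$$

*Step 2: the enclosure.* Starting from $V_\theta(Z^k)$, apply Lemma 3.1 backward $\min\{k,n\}$ times. Lemma 2.2 gives $\|Z^j-Z_*\|\le R$ for all $j$. If $k\ge n$, the choice $w=x_*$ yields
$$V_{\theta_n}(Z^{k-n})\le P_*+\frac{R^2}{2\theta_n}\le P_*+\frac{\varepsilon^2}2. \tag{3.4}$$
If $k<n$, the choice $w=x^0$ yields $V_{\theta_k}(Z^0)\le P(x^0)+d_0^2/(2\theta)$. In both cases, (3.1) gives
$$\|y^k-z\|^2\le(1+\theta)\left[r^2+\varepsilon^2\Big(\frac72+\frac12\log_+\frac R\varepsilon\Big)+\frac{d_0^2+\varepsilon^2}\theta\right].$$
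For $u,v\ge0$, we have $\inf_{\theta>0}(1+\theta)(u^2+v^2/\theta)=(u+v)^2$. Subadditivity of the square root now proves (3.2). The deadline follows from (2.4).

*Step 3: the limiting bound.* By Lemma 2.2, $\|Z^j-Z_*\|\le3R_0$ for large $j$. Repeat the argument with $z=y_*$ and with $3R_0$ in place of $R$. For fixed $\theta$ and large $k$, only (3.4) is used, so $r$ and $d_0$ do not appear. Take the upper limit in $k$ and then minimize over $\theta$. ∎

## 4. A bound in terms of the number of features

In a fixed primal dimension the logarithm can be removed. We show that a large dual excursion would produce too many vectors with pairwise negative inner products.

**Theorem 4.1 (Dimension bound).** *Every $\varepsilon$-run of an instance with $p$ columns satisfies*
$$\limsup_{k\to\infty}\|y^k-y_*\|\le4\sqrt{p+2}\;\varepsilon.$$

*Proof.* The run is bounded, and its defining conditions are closed. A diagonal limit of time shifts gives a bounded $\varepsilon$-run indexed by $k\le0$ for which $\|y^0-y_*\|$ equals the upper limit. We work with this run.

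*Step 1: averaging.* Put $\nu=2+s$. For a bounded sequence $u$, define
$$(\Delta u)^k=\frac{u^k-u^{k-1}}s,\qquad\bar u^k=\frac s\nu\sum_{j\ge0}\Big(\frac2\nu\Big)^ju^{k-j}.$$
Averaging preserves constants and inequalities and commutes with $\Delta$. It is the inverse of $1+2\Delta$ on bounded sequences. In particular, $\nu(\Delta\bar u)^k=u^k-\bar u^{k-1}$.

Put $w=\bar x$ and $f^k=\mathcal L(x^k,y^k)$, and let $F$ be the average of $\bar f$. Define the sequences
$$Q=P(w)+\tfrac12\|y-Y(w)\|^2,\qquad S=\|x-w\|^2,\qquad U=\overline{\|x\|^2}-\|w\|^2\ge0.$$
The variance formula for a mixture gives $U^k=(2/\nu)U^{k-1}+(s/2)S^k$. Hence $U=(\nu/2)\bar S$.

*Step 2: three inequalities.* The sequence $w$ follows Lemma 2.3 with $a=1$. By (2.7) and convexity, $\nu\|d^+\|^2\le\|\tilde d\|^2+\|d\|^2+s\varepsilon^2$. Adding this to (2.5) gives $(1+2\Delta)Q\le f+\varepsilon^2$. Together with (2.2), this yields
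$$P_*+\tfrac14\|y-y_*\|^2\le Q\le\bar f+\varepsilon^2. \tag{4.1}$$

The left side of (2.6) is at least $(s/4)((1+\Delta)S)^k$. On the right side, $\mathcal L(w^{k-1},y^k)\le P(w^{k-1})\le\bar f^{k-1}+\varepsilon^2$. Thus
$$\tfrac14(1+\Delta)S+\Delta\bar f\le\varepsilon^2/\nu.$$
Average this inequality and use $(1+\Delta)\bar S=(\bar S+S)/2\ge U/\nu$. We obtain
$$\bar f^k+\tfrac14U^k\le F^{k-1}+\varepsilon^2. \tag{4.2}$$

Finally, (2.3) gives $\tfrac12\Delta\|x-u\|^2\le P(u)-f$ for each fixed $u\in\mathbb R^p$. Its average is
$$\tfrac12\Delta\big(\|w-u\|^2+U\big)\le P(u)-\bar f. \tag{4.3}$$
Take $u=x_*$ and average once more. Then $P_*-F$ dominates the difference quotient of a bounded sequence, so $\inf_kF^k\le P_*$.

*Step 3: last crossings.* Suppose that $P_*<h\le F^0-2\varepsilon^2$. Let $k\le0$ be the largest index with $F^{k-1}\le h$. Then $F^j>h$ for $k\le j\le0$.

Since $F^k>F^{k-1}$ and $F^k$ is a convex combination of $F^{k-1}$ and $\bar f^k$, we have $\bar f^k\ge F^k$. Equations (4.1) and (4.2) give
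$$F^k\le h+\varepsilon^2,\qquad U^k\le4\varepsilon^2,\qquad P(w^k)\le h+2\varepsilon^2. \tag{4.4}$$
In particular, $k<0$. With $\tau=s|k|>0$,
$$s\sum_{j=k+1}^0\bar f^j=s\sum_{j=k+1}^0F^j+2(F^0-F^k)\ge\tau h+\tfrac12U^k.$$
Summing (4.3) over the same indices therefore yields
$$\tfrac12\|w^0-u\|^2\le\tfrac12\|w^k-u\|^2+\tau(P(u)-h)\qquad(u\in\mathbb R^p). \tag{4.5}$$

*Step 4: counting levels.* Suppose that $F^0>P_*+(4p+6)\varepsilon^2$. Choose levels $h_1<\dots<h_{p+2}$ in $(P_*,F^0-2\varepsilon^2]$ with gaps greater than $4\varepsilon^2$. Let $k_j,\tau_j$ correspond to $h_j$, and put $\zeta_j=w^{k_j}-w^0$.

Apply (4.5) at level $h_j$ and use (4.4). The choice $u=w^{k_j}$ gives $\|\zeta_j\|^2/2\le2\varepsilon^2\tau_j$. For $i<j$, the choice $u=w^{k_i}$ gives
$$\langle\zeta_i,\zeta_j\rangle\le\tfrac12\|\zeta_j\|^2+\tau_j(h_i+2\varepsilon^2-h_j)\le\tau_j(4\varepsilon^2+h_i-h_j)<0.$$
This contradicts the classical fact that at most $p+1$ vectors in $\mathbb R^p$ have pairwise negative inner products.

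Hence $F^0\le P_*+(4p+6)\varepsilon^2$. By shifting the run, the same bound holds for $F^{-1}$. Equations (4.1) and (4.2) give $\|y^0-y_*\|^2\le4(4p+8)\varepsilon^2$. ∎

## 5. Worst-case instances and the critical tolerance

We first show that one large excursion can be repeated indefinitely.

**Lemma 5.1 (Repeated activation).** *Suppose that an instance has a unique equilibrium $Z_*$ and that $x_{*,i}=0$. Delete column $i$ and coordinate $i$. Suppose that the reduced instance has a finite $\varepsilon$-run from $Z_*$ whose last state satisfies $|B_i^\top y^n|>\lambda$. Then the full instance has an $\varepsilon$-run from $Z_*$ with $x_i^k\ne0$ for infinitely many $k$.*

*Proof.* Apply the same $n$ residuals to the full instance, starting at $Z_*$. If $x_i^k=0$ for all $k\le n$, the other coordinates agree with the reduced run, because the resolvent is single-valued. Then $x_i^n=\operatorname{soft}_{s\lambda}(-sB_i^\top y^n)\ne0$, a contradiction.

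Thus this block of residuals activates $i$. By nonexpansiveness, it does so from every state in some neighborhood of $Z_*$. Finitely many exact steps return any state to that neighborhood. Alternate the block with such exact steps. ∎

### 5.1. Bounded responses

Let $0<\mu<1/2$ and $\sigma=\sqrt{\mu(1-\mu)}$. Consider the scalar system
$$u^k=u^{k-1}-s\sigma v^k,\qquad(1+s)v^k=v^{k-1}+s\sigma u^k+se^k,\qquad u^0=v^0=0. \tag{5.1}$$
Extend the sequences by zero to earlier indices. Eliminating $u$ gives $(\Delta+\mu)(\Delta+1-\mu)v=\Delta e$. Partial fractions then give
$$v^n=\sum_{l=1}^nK_l(\mu)e^{n+1-l},\qquad K_l(\mu)=\frac{\pi_l(1-\mu)-\pi_l(\mu)}{1-2\mu},\qquad\pi_l(\mu)=\frac{s\mu}{(1+s\mu)^l}. \tag{5.2}$$
Note that $\sum_{l\ge1}\pi_l(\mu)=1$ for every $\mu>0$. The next result places $N$ such systems inside one LASSO instance.

**Proposition 5.2 (Embedding of slow modes).** *Let $\beta>0$, $c=\beta/4$, $M=\lambda/c$, and $0<\eta<c$. Choose $n\ge1$ and $\mu_1,\dots,\mu_N\in(0,1/2)$ with $\mu_j\le M^2$. Put*
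$$\kappa_l=N^{-1/2}\big(K_l(\mu_j)\big)_{j=1}^N,\qquad A=\sum_{l=1}^n\|\kappa_l\|.$$
*Assume that*
$$\varepsilon A>\eta,\qquad\varepsilon\sqrt{ns}\le\chi:=\frac c{2NM}. \tag{5.3}$$
*Then there is an instance with $\|b\|\le\beta$ and $2N+1$ columns of norm at most $M$ that has the following properties.*

1. *The minimizer is unique, and its active columns are linearly independent.*
2. *The minimizer has exactly one zero coordinate, whose normalized margin is $\eta$.*
3. *Some $\varepsilon$-run from the equilibrium activates this coordinate infinitely often.*

*Proof.* *Step 1: the instance.* Let $\mathbf f_0,\dots,\mathbf f_N,\mathbf h_1,\dots,\mathbf h_N$ be an orthonormal basis of $\mathbb R^{2N+1}$, and put $\mathbf a=N^{-1/2}\sum_j\mathbf h_j$. Define
$$\sigma_j=\sqrt{\mu_j(1-\mu_j)}\le M,\qquad\alpha_j=\frac{\sigma_j(c-\eta)}{\lambda\sqrt N}\le1,\qquad\alpha_j'=\sqrt{2-\alpha_j^2}.$$
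Choose an orthonormal basis $q_j,q_j'$ of $\mathbb R^2$ with $\alpha_jq_j+\alpha_j'q_j'=(1,1)^\top$. The design consists of the column $B_0=M\mathbf a$ and the two-column blocks
$$B_{[j]}=\sigma_j\mathbf h_jq_j^\top+\tfrac12M\alpha_j'(\mathbf f_0+\mathbf f_j)(q_j')^\top\qquad(1\le j\le N).$$
The singular values of $B_{[j]}$ are $\sigma_j$ and $M\alpha_j'/\sqrt2$, so its columns have norm at most $M$. The $2N$ block columns are independent, because the vectors $\mathbf h_j$ and $\mathbf f_0+\mathbf f_j$ are.

Set $x_{*,0}=0$, give every other coordinate of $x_*$ the value $\chi$, and put
$$y_*=-(c-\eta)\mathbf a-2c\,\mathbf f_0,\qquad b=Bx_*-y_*.$$
Then $B_{[j]}^\top y_*=-\lambda(1,1)^\top$ and $B_0^\top y_*=-\lambda+M\eta$. Thus $(x_*,y_*)$ is an equilibrium with $\eta_0=\eta$. The strict margin and the independence of the other columns make it unique. Also $\|b\|\le2NM\chi+\sqrt5\,c\le\beta$.

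*Step 2: the excursion.* Define vectors in $\mathbb R^N$ by $e^{n+1-l}=-\varepsilon\kappa_l/\|\kappa_l\|$, using zero if $\kappa_l=0$. Let $(u_j,v_j)$ solve (5.1) with $\sigma=\sigma_j$ and input $e_j$. Pairing the equations with $(u^k,v^k)$ shows that each step increases $\|u\|^2+\|v\|^2$ by at most
$$2s\big(\varepsilon\|v^k\|-\|v^k\|^2\big)\le s\varepsilon^2/2.$$
By (5.3), $\|u^k\|<\chi$ for $k\le n$. Put
$$x_{[j]}^k=x_{*,[j]}+u_j^kq_j,\qquad y^k=y_*+\sum_jv_j^k\mathbf h_j.$$
These primal coordinates are positive, and
$$x_{[j]}^{k-1}-sB_{[j]}^\top y^k=x_{[j]}^k+s\lambda(1,1)^\top.$$
Hence they form an $\varepsilon$-run of the instance without column $0$, with residuals $s\sum_je_j^k\mathbf h_j$. By (5.2), $\langle\mathbf a,y^n-y_*\rangle=-\varepsilon A$. Therefore $B_0^\top y^n=-\lambda+M(\eta-\varepsilon A)<-\lambda$, and Lemma 5.1 applies. ∎

**Theorem 5.3 (Sharp critical tolerance).** *Fix $\lambda,s,\beta>0$. Let $\mathcal C$ consist of all data, in all dimensions, with $\|b\|\le\beta$. As $\eta\downarrow0$,*
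$$\frac\eta{\varepsilon_{\mathcal C}(\eta)}=\sqrt{\tfrac12\log(1/\eta)}+1+o(1).$$
*The lower bound on this ratio is realized by the instances of Proposition 5.2.*

*Proof.* Write $\ell=\log(1/\eta)$.

*Step 1: sufficiency.* Fix $\delta>0$ and take $\varepsilon=\eta/(\sqrt{\ell/2}+1+\delta)$. Uniformly over $\mathcal C$, we have $\log(3R_0/\varepsilon)=\ell+O(\log\ell)$. Hence $\Gamma(3R_0/\varepsilon)=\sqrt{\ell/2}+1+o(1)$. For small $\eta$, (3.3) gives $\limsup_k\|y^k-y_*\|<\eta$, which implies identification.

*Step 2: choice of modes.* For the converse, put
$$\Lambda=\lfloor2\ell-6\log\ell\rfloor,\qquad N=\Lambda^2,\qquad\mu_j=\Lambda^{-2}\exp(-j/\Lambda),\qquad n=\lfloor\exp(\Lambda)/s\rfloor.$$
If $\varepsilon\le\eta$, then $\varepsilon\sqrt{ns}\le\ell^{-3}$, while $\chi$ has order $\ell^{-2}$. For small $\eta$, Proposition 5.2 therefore applies to every $\varepsilon\in(\eta/A,\eta]$. It remains to estimate $A$.

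*Step 3: recent residuals.* Since $\max_j\mu_j\to0$, we have $\|\kappa_l\|\to\pi_l(1)$ for each fixed $l$. Fatou's lemma gives
$$\sum_{ls<\Lambda^3}\|\kappa_l\|\ge1-o(1).$$

*Step 4: old residuals.* Let $t=ls\in[\Lambda^3,\exp\Lambda]$. We have
$$\pi_l(\mu_j)\ge\frac{\mu_jt\exp(-\mu_jt)}l,\qquad\pi_l(1-\mu_j)\le s(1+s/2)^{-l}.$$
The function $\psi(\xi)=\exp(2\xi-2\exp\xi)$ has bounded variation and integral $1/4$ over $\mathbb R$. The points $\log(\mu_jt)$ are the left endpoints of consecutive intervals of length $1/\Lambda$. These intervals cover $[-2\log\Lambda,\log\Lambda]$, outside which $\psi$ has integral $O(\Lambda^{-4})$. Comparing the Riemann sum with the integral gives, uniformly in $t$,
$$\frac1\Lambda\sum_{j=1}^N(\mu_jt)^2\exp(-2\mu_jt)\ge\frac14-O(1/\Lambda).$$
Since $N=\Lambda^2$ and $0<1-2\mu_j<1$, the triangle inequality yields
$$\|\kappa_l\|\ge\frac{1-O(1/\Lambda)}{2l\sqrt\Lambda}-s(1+s/2)^{-l}.$$
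Over this range of $l$, the subtracted terms sum to $o(1)$, and $\sum1/l=\Lambda-3\log\Lambda+o(1)$. Together with Step 3, this gives
$$A\ge1+\tfrac12\sqrt\Lambda-o(1)=1+\sqrt{\ell/2}-o(1).$$
In particular $A>1$ for small $\eta$, and Step 2 gives $\varepsilon_{\mathcal C}(\eta)\le\eta/A$. ∎

*Remark 1 (Optimality of the certificate).* The failing runs start at the equilibrium. With $z=y_*$, they have $r=d_0=0$, and $R$ stays bounded as $\eta\downarrow0$. Theorem 3.2 therefore becomes false if any fixed positive constant is subtracted from $\Gamma$. Assuming uniqueness, strict complementarity, and the restricted injectivity of [10] does not change this, unless the least restricted singular value is also bounded below.

### 5.2. Three observations

The preceding construction uses a new row for each time scale. Thresholding allows the same rows to be reused. In the next example the dual state follows a zigzag, and each turn activates a new coefficient.

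**Theorem 5.4 (Critical tolerance in fixed dimension).** *Fix $\lambda,s>0$, $m\ge3$, and $p\ge2$. Let $\mathcal C$ consist of all data with $B\in\mathbb R^{m\times p}$. For every $\eta>0$,*
$$\tfrac25\sqrt{p-1}\le\frac\eta{\varepsilon_{\mathcal C}(\eta)}\le4\sqrt{p+2}.$$

*Proof.* The upper bound follows from Theorem 4.1 and (2.4). For the lower bound we may take $m=3$, since zero rows can be appended. Put $N=p-1$, $\delta=1/20$, and $\varepsilon'=2\varepsilon/5$. We show that identification can fail whenever $\varepsilon'\sqrt N>\eta$.

*Step 1: the dual path.* Define points $\mathbf v_0,\dots,\mathbf v_N$ and affine functions $\varphi_1,\dots,\varphi_N$ by
$$\mathbf v_j=\Big(\frac j{\sqrt N},\ (-1)^j(1+\delta)\frac jN,\ 0\Big),\qquad\varphi_j(v)=(-1)^jv_2-\frac{v_1}{\sqrt N}-t_j,\qquad t_j=\frac{\delta(j-\frac12)}N.$$
Then $\varphi_j(\mathbf v_j)=\delta/(2N)$, and $\varphi_i(\mathbf v_j)<0$ for $i>j$. On the polygonal path through these points, $|\varphi_j|\le3$.

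Starting from $v^0=0$, build a finite sequence $v^k$ in $N$ stages. Stage $j$ moves from $\mathbf v_{j-1}$ to $\mathbf v_j$ in $n_0$ equal steps and then rests for $n_j$ steps. Choose $n_0$ so that every step has length at most $s\delta$. Define $\rho_j>0$ by $s\rho_j^2n_j=2N/\delta$. Choose $n_N,n_{N-1},\dots,n_1$, in this order, so large that
$$3\varepsilon'\rho_j\le\lambda,\qquad3s\rho_j^2\Big(Nn_0+\sum_{i>j}n_i\Big)\le\frac\delta N. \tag{5.4}$$

*Step 2: the instance.* For $H>0$, let $b=(0,0,H)$ and
$$B_0=\Big(\frac\lambda\eta,0,0\Big),\qquad B_j=\Big(\frac{\rho_j}{\sqrt N},\ -(-1)^j\rho_j,\ \frac{\lambda-\varepsilon'\rho_jt_j}H\Big)\quad(1\le j\le N).$$
All columns satisfy $|B_j^\top b|<\lambda$. Hence $(0,-b)$ is the unique equilibrium, and $\eta_0=\eta$.

Delete column $0$, prescribe $y^k=-b+\varepsilon'v^k$, and compute $x^k$ by exact thresholding from $x^0=0$. By (5.4),
$$-B_j^\top y^k=\lambda+\varepsilon'\rho_j\varphi_j(v^k)\ge0.$$
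Thus $x^k\ge0$ does not depend on $H$, and $\zeta_j^k=\rho_jx_j^k/\varepsilon'$ satisfies
$$\zeta_j^k=\big(\zeta_j^{k-1}+s\rho_j^2\varphi_j(v^k)\big)_+.$$

*Step 3: the primal response.* Before stage $j$, we have $\zeta_j^k=0$. Each resting step of stage $j$ increases $\zeta_j$ by exactly $1/n_j$. By (5.4), all other steps together change it by at most $\delta/N$. Hence $|\zeta_j^k-\hat\zeta_j^k|\le\delta/N$, where $\hat\zeta_j$ rises linearly from $0$ to $1$ during the $j$th rest and is constant otherwise.

*Step 4: the residuals.* The residual of the prescribed sequence satisfies
$$\frac{e^k}{\varepsilon'}=\frac{v^k-v^{k-1}}s+\Big(v_1^k-\frac{\sum_j\zeta_j^k}{\sqrt N},\ \ v_2^k+\sum_j(-1)^j\zeta_j^k,\ \ -\frac{(Bx^k)_3}{\varepsilon'}\Big).$$
During stage $i$, both $\sqrt Nv_1^k$ and $\sum_j\hat\zeta_j^k$ lie in $[i-1,i]$. The first component in parentheses is therefore at most $1+\delta$ in magnitude.

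The numbers $\hat\zeta_j^k\in[0,1]$ are nonincreasing in $j$, so their alternating sum has magnitude at most $1$. The second component is therefore at most $2(1+\delta)$ in magnitude. The run is finite, so a large $H$ makes the third at most $\delta$ in magnitude. Consequently,
$$\|e^k\|\le\big(\sqrt5(1+\delta)+2\delta\big)\varepsilon'<\tfrac52\varepsilon'=\varepsilon.$$
At the last step, $B_0^\top y^k=\lambda\varepsilon'\sqrt N/\eta>\lambda$. Lemma 5.1 completes the proof. ∎

These three-row instances have a large response and very unequal column norms. Proposition 5.2 gives the joint law when both the response and the number of columns are bounded.

**Corollary 5.5 (Joint dependence).** *Fix $\lambda,s,\beta>0$. Let $\mathcal C_p$ consist of all data with $\|b\|\le\beta$, at most $p$ columns, and any number of rows. There is $\bar\eta>0$ such that, for all $p\ge3$ and $0<\eta\le\bar\eta$,*
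$$\tfrac16\sqrt{\min\{p,\log(1/\eta)\}}\le\frac\eta{\varepsilon_{\mathcal C_p}(\eta)}\le6\sqrt{\min\{p,\log(1/\eta)\}}.$$

*Proof.* The upper bound follows from Theorems 4.1 and 5.3. For the lower bound, (5.2) gives
$$\sum_{l:\,1\le\mu ls<4}|K_l(\mu)|\longrightarrow\exp(-1)-\exp(-4)>\tfrac13\qquad(\mu\downarrow0).$$
Choose $\mu_0\le\min\{1/4,M^2\}$ so that this sum exceeds $1/3$ for $0<\mu\le\mu_0$. With $\ell=\log(1/\eta)$, set
$$N=\min\{\lfloor(p-1)/2\rfloor,\lfloor\ell\rfloor\},\qquad\mu_j=4^{-j}\mu_0,\qquad n=\lfloor4^{N+1}/(\mu_0s)\rfloor.$$
The $N$ ranges of $l$ are disjoint and lie in $[1,n]$. Since $\|\kappa_l\|\ge N^{-1/2}|K_l(\mu_j)|$ for each $j$, we get $A\ge\sqrt N/3$.

For $\varepsilon\le4\eta$, we have $\varepsilon\sqrt{ns}=O(\eta^{1-\log2})$ and $\chi\ge c/(2\ell M)$, uniformly in $p$. For small $\eta$, Proposition 5.2 thus applies to every $\varepsilon\in(\eta/A,4\eta]$. Finally, $N\ge\min\{p,\ell\}/4$. ∎

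## 6. Conclusions

Permanent zeros in the LASSO resolvent iteration can be certified under a constant bound on the dual residual. For bounded responses, the tolerance must be smaller than the normalized margin by the factor $\sqrt{\frac12\log(1/\eta)}+1+o(1)$ in the worst case, and this factor suffices. With $p$ features and unrestricted data, the factor has order $\sqrt p$, even for three observations.

All results assume exact primal thresholding and a constant step size. The upper bounds in Theorems 3.2 and 4.1 are uniform in the step size, while the asymptotic lower bound is proved for each fixed step. The lower bounds use adversarial residuals. They limit what a stopping tolerance alone can certify, and a particular inner solver may behave better.
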